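\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tD}{\widetilde D}
\newcommand{\bG}{\bar G}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Exact Differentially Private p-Values for\\ Conditional Independence and Other Resampling Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional randomization test (CRT), like the permutation test, turns any statistic into a p-value that is exact at every sample size. We show that this principle survives differential privacy. For a statistic of sensitivity $\Delta$, one Laplace variable of scale $9\Delta/(4\eps)$ yields an $\eps$-private p-value that is exactly uniform under the null, for any number of resamples. Previous methods for such statistics released only a decision at one level, or released a p-value with no validity guarantee. Our construction extends to the bootstrap and, under bounded odds ratios, to the conditional permutation test. It is optimal in finite samples up to a constant factor in $\eps$, and with a suitable statistic it attains the private sample complexity of model-X testing against every class of alternatives. When the statistic is the output of an arbitrary private algorithm, we obtain an exact CRT p-value at three times its privacy cost, and we determine the optimal trade-off between this factor and the loss of significance.
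\end{abstract}

\section{Introduction}

Does a variable $X$ carry information about a response $Y$ beyond what is contained in covariates $Z$? This question underlies variable selection, genetic association studies and causal discovery. It asks for a test of
\[
H_0: X\indep Y\mid Z
\]
from $n$ independent observations of $(X,Y,Z)$. For continuous $Z$, no valid test has nontrivial power without further assumptions~\cite{SP}. Under the \emph{model-X} assumption that the law of $X\mid Z$ is known, the conditional randomization test (CRT)~\cite{CFJL} solves the problem. It computes a statistic $T_0$, recomputes it on $m$ datasets in which $X$ has been redrawn, and reports the rank of $T_0$ among $T_0,\dots,T_m$. The resulting p-value is valid at every sample size, whatever the statistic. Permutation tests and Fisher's randomization test work in the same way.

We ask whether such p-values can be released with differential privacy (DP)~\cite{DMNS}. The obstacle is that the null distribution is itself computed from the sensitive data. Changing one record can move all $m+1$ statistics and carry $T_0$ from the first rank to the last. Kalemaj, Kasiviswanathan and Ramdas~\cite{KKR} proposed a private CRT that releases a p-value. It has no type-I error guarantee and its accuracy degrades with $m$. They asked whether the dependence on $m$ can be avoided, and suggested privatizing the conditional permutation test. Kim and Schrab~\cite{KS} obtained finite-sample validity, but their privacy guarantee covers only the decision at a level fixed in advance. A decision does not report the strength of the evidence, and it cannot replace a p-value in a later multiplicity correction or meta-analysis.

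\paragraph{Our Contributions.}
Let $G$ be the standard Laplace distribution function, let $\bG=1-G$, and draw $\zeta\sim G$. Our main result (Theorem~\ref{thm:main}) is that if every $T_j$ has sensitivity $\Delta$, then the \emph{smoothed rank}
\begin{equation}\label{eq:U}
U=\frac1{m+1}\sum_{j=0}^m\bG\Big(\zeta+\frac{T_0-T_j}{b}\Big),\qquad b=\frac{9\Delta}{4\eps},
\end{equation}
is $\eps$-DP and exactly uniform under the null, for every $m$. The resampled statistics receive no noise, so privacy does not follow by post-processing. We prove it by bounding the density of $U$ directly. As a corollary, the p-value that the test of~\cite{KS} computes and withholds can be released at $9/8$ times the privacy cost of its decision.

We then settle the question about $m$ (Theorem~\ref{thm:acc}). The factor $\log m$ is necessary for the notion of accuracy used in~\cite{KKR}. It disappears once any fixed additive error in the p-value is allowed, and $U$ is optimal for all such errors simultaneously. We also extend the privacy guarantee to schemes in which one record can affect arbitrarily many resampled rows (Theorem~\ref{thm:soft}). This covers Efron's bootstrap and, under bounded odds ratios, the conditional permutation test.

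In Section~\ref{sec:opt} we show that the smoothed rank is optimal in finite samples. With about $9/4$ times the privacy budget, it is at least as powerful as any valid private procedure based on the same integer-valued statistics, at every level and against every monotone alternative. With a suitable statistic, it dominates any given conditionally valid private test on every dataset. With no increase in the budget, it attains the sample complexity of private model-X testing for every class of alternatives, up to a universal constant.

In Section~\ref{sec:bb} we drop the sensitivity assumption. The statistic may be the output of any $(\eps,\delta)$-DP algorithm, such as an importance score from a privately trained model. Composition over $m$ refits would multiply $\eps$ by a factor of order $\sqrt m$ or more. We obtain an exact CRT p-value with $(3\eps,\delta)$-DP from black-box runs alone. A larger factor brings it closer to the ideal p-value, and we prove a matching lower bound on this trade-off.

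\subsection{Related Work}

\paragraph{Private Conditional Independence Testing.}
Wang, Pang and Song~\cite{WPS} studied categorical $Z$. Kalemaj et al.~\cite{KKR} treated continuous $Z$ and posed the general problem of privately ranking one query among many. Their CRT selects a rank by Report Noisy Max.

\paragraph{Private Resampling Tests and p-Values.}
The closest work is that of Kim and Schrab~\cite{KS}. They add independent Laplace noise of scale $2\Delta/\eps$ to each statistic, which preserves exchangeability, and prove that the decision is private using the sensitivity of quantiles. Their argument applies to the CRT, and their test is the basis of~\cite{LCZX,Kim}. We take from them the idea of comparing a noisy statistic with an equally noisy null distribution. A decision involves only the distribution function of the p-value at one point. Releasing the p-value requires control of its density, which is the new step here.

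Private p-values follow by post-processing when the null law of a private statistic is known, or when one maximizes over the nuisance parameters~\cite{AS,Couch,AV,AW}. Neither method calibrates against a null law computed from the raw data. Subsample-and-aggregate gives valid p-values~\cite{KSGB}, but it runs the test on small parts of the dataset. Recent work treats Fisher's sharp null for binary outcomes~\cite{FRT} and private confidence regions from resampling~\cite{PSLM}.

\paragraph{Repeated Runs of a Private Algorithm.}
Private selection and testing from private candidates~\cite{LT,CLNSS,CHU} avoid composition by exploiting the multiplicative stability of a private algorithm's output probabilities. Section~\ref{sec:bb} uses the same fact. To get an exactly uniform p-value, we combine it with sequential Monte Carlo testing~\cite{BC} and Huber's estimator of a Bernoulli mean, whose relative error has a known law~\cite{Huber}.

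\paragraph{Non-private Resampling Tests.}
The CRT is due to Cand\`es et al.~\cite{CFJL} and the conditional permutation test to Berrett et al.~\cite{BWBS}. Katsevich and Ramdas~\cite{KR} showed that the most powerful conditionally valid test against a point alternative is a CRT. Section~\ref{sec:opt} gives private counterparts of this optimality.

\section{Preliminaries}

This section fixes notation and recalls the facts we need about privacy (Section~\ref{sec:dp}) and resampling (Section~\ref{sec:res}).

\paragraph{Notation.}
The standard Laplace density is $g(x)=e^{-|x|}/2$. The function $\log g$ is $1$-Lipschitz, $\bG(x)=G(-x)$, and $\bG(x)\le e^{-x}/2$ for all $x\in\R$. The symbols $\zeta,\zeta',\zeta_0,\zeta_1,\dots$ denote standard Laplace variables, independent of everything else. For $|\theta|<1$ we have $\E e^{\theta\zeta}=(1-\theta^2)^{-1}$. We identify a test with its rejection probability.

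\subsection{Background on Differential Privacy}\label{sec:dp}

A dataset $D$ has $n$ rows, and $d(D,D')$ is the number of rows in which two datasets differ. They are \emph{neighbors} if $d(D,D')\le1$. A real function has \emph{sensitivity} $\Delta$ if its values on neighbors differ by at most $\Delta$.

\begin{definition}[Differential privacy~\cite{DMNS,DR}]
An algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(D)\in E]\le e^\eps\Pr[\cA(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

We use four standard facts~\cite{DR}. Post-processing preserves privacy. Privacy parameters add under adaptive composition. Adding $b\zeta$ to a function of sensitivity $\Delta$ is $(\Delta/b)$-DP. Under $\eps$-DP, output probabilities on datasets at distance $k$ differ by a factor of at most $e^{k\eps}$ (group privacy).

\subsection{Background on Resampling Tests}\label{sec:res}

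A \emph{resampling scheme} produces a dataset $\tD=R(D,\omega)$ from $D$ and an independent seed $\omega$. It is \emph{exact} if the law of $\tD$ given $D$ depends only on a summary $C(D)$ and equals, under every null distribution, the conditional law of $D$ given $C(D)$. A p-value $p$ is \emph{valid} if $\Pr[p\le\alpha\mid C(D)]\le\alpha$ under the null for all $\alpha\in(0,1)$. It is \emph{exact} if equality holds. For an integer $\kappa\ge1$, the scheme is \emph{$\kappa$-stable} if $d(R(D,\omega),R(D',\omega))\le\kappa$ for all neighbors and all seeds.

The CRT redraws each $x_i$ from the law of $X\mid Z=z_i$. It is exact and $1$-stable, with $C(D)=(\mathbf y,\mathbf z)$. Two-sample permutation, sign flipping, and redrawing treatments from a fixed design are also $1$-stable. Permuting the $x_i$ to test independence is $2$-stable.

Given a statistic $T$, we set $T_0=T(D)$ and $T_j=T(R(D,\omega_j))$ for independent seeds $\omega_1,\dots,\omega_m$. If the scheme is exact, these are i.i.d.\ under the null given $C(D)$. If it is $\kappa$-stable and $T$ has sensitivity $\Delta/\kappa$, then each $T_j$ has sensitivity $\Delta$ for fixed seeds. The non-private p-value is
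\[
p^*=\frac{1+|\{j\ge1:T_j\ge T_0\}|}{m+1}.
\]

\section{Private p-Values from the Smoothed Rank}\label{sec:main}

This section presents the smoothed rank and its guarantees. The proofs are in Appendix~\ref{app:main}.

\paragraph{The Smoothed Rank.}
Algorithm~\ref{alg:rank} computes the probability that a randomly chosen $T_j$, with fresh noise added, exceeds $T_0+b\zeta$. It takes $O(m)$ operations beyond those of the non-private test. Its version with $m=\infty$ is
\[
U_\infty=\E\Big[\bG\Big(\zeta+\frac{T_0-T_1}{b}\Big)\,\Big|\,D,\zeta\Big].
\]

\begin{algorithm}[h]
\caption{Smoothed Rank}\label{alg:rank}
\begin{algorithmic}[1]
\State \textbf{Input:} statistics $T_0,\dots,T_m$, sensitivity bound $\Delta$, privacy parameter $\eps>0$.
\State Set $b\leftarrow9\Delta/(4\eps)$ and draw one standard Laplace variable $\zeta$.
\State Output $U=\frac1{m+1}\sum_{j=0}^m\bG(\zeta+(T_0-T_j)/b)$.
\end{algorithmic}
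\end{algorithm}

\begin{theorem}[Exact private p-values]\label{thm:main}
Let $T_0,\dots,T_m$ be any queries of sensitivity $\Delta$.
\begin{enumerate}
\item \emph{(Privacy.)} Algorithm~\ref{alg:rank} is $\eps$-DP.
\item \emph{(Exactness.)} If $(T_0,\dots,T_m)$ is exchangeable, then $U$ is uniform on $(0,1)$. In particular, $U$ is an exact p-value for every exact scheme.
\item \emph{(Power.)} For every input, $\gamma>0$ and $\beta\in(0,1/2]$, with probability at least $1-\beta$,
\[
U\le\frac{|\{0\le j\le m:T_j>T_0-\gamma\}|}{m+1}+\frac{e^{-\gamma/b}}{4\beta}.
\]
\end{enumerate}
If $T_0$ and $T_1$ have sensitivity $\Delta$ for every seed, then $U_\infty$ is also $\eps$-DP. It is exact for every exact scheme.
\end{theorem}

Privacy of $U$ holds for fixed seeds. They may therefore be public, or the resamples may be counted as part of the dataset, as in~\cite{KKR}. The theorem applies to the residual statistic of~\cite{KKR}. It also applies to the optimal value of any penalized empirical loss, over any model class, when the loss per row is bounded.

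The privacy claim is a case of the following lemma. It says that the probability integral transform of a noisy value is private even when the reference distribution depends on the data.

\begin{lemma}[Private probability integral transform]\label{lem:pit}
Let $t_0,t_1\in\R$ satisfy $|t_0-t_1|\le\Delta$, and let $S_0,S_1$ be real random variables with $|S_0-S_1|\le\Delta$ almost surely. For any $b>0$, the variables
\[
U_i=\E\big[\bG(\zeta+(t_i-S_i)/b)\,\big|\,\zeta\big],\qquad i=0,1,
\]
have positive densities on $(0,1)$ whose logarithms differ everywhere by at most $9\Delta/(4b)$. The constant $9/4$ cannot be reduced.
\end{lemma}

When $U_\infty$ cannot be computed, it can be accessed through the Monte Carlo p-value of~\cite{KS}.

\begin{corollary}\label{cor:mc}
If the seeds are independent and kept secret, then for every $m$,
\[
p_{\rm MC}=\frac{1+|\{j\ge1:T_j+b\zeta_j\ge T_0+b\zeta_0\}|}{m+1}
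\]
is distributed as a post-processing of $U_\infty$, and it is valid for every exact scheme. For statistics of sensitivity $\Delta$ and the scale $b=2\Delta/\eps$ of~\cite{KS}, it is $(9\eps/8)$-DP.
\end{corollary}

\paragraph{Accuracy and the Dependence on $m$.}
The next definition with $\rho=0$ is the one used in~\cite{KKR}.

\begin{definition}[Accuracy]
Let $N_\gamma=|\{j\ge1:|T_j-T_0|\le\gamma\}|$. An output $\hat p$ is \emph{$(\gamma,\rho,\beta)$-accurate} if, for every input, $|\hat p-p^*|\le N_\gamma/(m+1)+\rho$ with probability at least $1-\beta$.
\end{definition}

\begin{theorem}[Optimal accuracy]\label{thm:acc}
Let $\rho\in[0,1]$ and $\beta\in(0,1/2]$, and put $K=\min\{m+1,1/\rho\}$.
\begin{enumerate}
\item The rounded output $\hat p=\lceil(m+1)U\rceil/(m+1)$ is $(\gamma,\rho,\beta)$-accurate for $\gamma=\frac{9\Delta}{4\eps}\log(K/\beta^2)$.
\item If an algorithm with input $(T_0,\dots,T_m)$ is $(\gamma,\rho,\beta)$-accurate and is $\eps$-DP for all queries of sensitivity $\Delta$, then $\gamma\ge\frac\Delta\eps\log(K/6)-\Delta$.
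\end{enumerate}
\end{theorem}

\paragraph{Remark on the Accuracy.}
Algorithm~\ref{alg:rank} does not depend on $\rho$. For a test at level $\alpha$, the relevant $\rho$ is a small multiple of $\alpha$, and then $m$ plays no role.

For comparison, let $T_1=\dots=T_m=0$ and $T_0=L>0$. By group privacy, the algorithm of~\cite{KKR} selects the top rank with probability at most $e^{\eps\lceil L/(2\Delta)\rceil}/(m+1)$, and it selects the other ranks with equal probabilities. Its p-value therefore becomes uniform as $m\to\infty$, however large $L$ is. On the same input, $U\le1/(m+1)+e^{-\zeta-L/b}/2$.

The theorem also gives $\E|\hat p-p^*|\le\Pr[|T_1-T_0|\le\gamma]+\rho+\beta$. Suppose, as in~\cite{KKR}, that $\Delta=O(1)$ and that $T_1$ is conditionally a sum of independent bounded terms. If its conditional variance is of order $n$, the Berry--Esseen theorem bounds the first term by $O((\gamma+1)/\sqrt n)$. Hence $\E|\hat p-p^*|\to0$, uniformly in $m$, whenever $n\to\infty$ and $\eps\sqrt n\to\infty$.

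\paragraph{The Bootstrap and the Conditional Permutation Test.}
In these two schemes one record can affect many resampled rows. Efron's bootstrap draws $n$ rows with replacement. The conditional permutation test (CPT) replaces $x_i$ by $x_{\pi(i)}$, where the permutation $\pi$ has probability proportional to $\prod_iq(x_{\pi(i)}\mid z_i)$ and $q$ is the density of $X\mid Z$. The CPT is exact~\cite{BWBS}. We handle both through a weaker form of stability.

\begin{definition}[Average stability]\label{def:soft}
For $\kappa\ge1$, a scheme is \emph{$\kappa$-stable on average} if, for every ordered pair of neighbors $D,D'$, their resamples can be coupled so that
\[
\E\big[\varphi(\tD)\,(e^{s\,d(\tD,\tD')}-1)\big]\le\kappa s\,\E\varphi(\tD)
\]
for every $s\in(0,1/(2\kappa)]$ and every $\varphi>0$ whose logarithm has sensitivity $s$.
\end{definition}

To allow for the recentering used by the bootstrap, we let the resampled statistic be $T_1=S(D,\tD)$.

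\begin{theorem}[Privacy under average stability]\label{thm:soft}
Let the scheme be $\kappa$-stable on average. Let $T$ have sensitivity $\Delta$, and let $S$ have sensitivity $\Delta$ in each argument. For $\eps\le1$ and $b=7\kappa\Delta/\eps$, both $U_\infty$ and $p_{\rm MC}$ are $\eps$-DP. Moreover:
\begin{enumerate}
\item The bootstrap is $2$-stable on average.
\item The CPT is $3\Lambda$-stable on average if $q>0$ and $q(x\mid z)\,q(x'\mid z')\le\Lambda\,q(x\mid z')\,q(x'\mid z)$ for all $x,x',z,z'$.
\end{enumerate}
\end{theorem}

Taking $S(D,\tD)=T(\tD)$ gives a private CPT that is valid at every sample size, with noise independent of $n$ and $m$. The permutations must be independent exact draws from the CPT law.

\paragraph{Type-I Error of Inexact Schemes.}
The authors of~\cite{KKR} observed that privacy noise can improve type-I error control. The following bounds quantify this effect for resampling tests. The second is an instance of the known robustness of private procedures~\cite{DL}.

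\begin{proposition}\label{prop:robust}\leavevmode
\begin{enumerate}
\item Let $F$ be the distribution function of $T_0$, and $F_D$ that of $T_1$ given $D$. There is a uniform variable $U^*$ such that $|U_\infty-U^*|\le\min\{\|F_D-F\|_\infty,\ \|F_D-F\|_1/(2b)\}$.
\item Let the CRT use a model of $X\mid Z=z_i$ at total variation distance $v_i$ from the true law. Under the null, Algorithm~\ref{alg:rank} satisfies $\Pr[U\le\alpha\mid\mathbf y,\mathbf z]\le\alpha\prod_i(1+(e^\eps-1)v_i)$.
\end{enumerate}
\end{proposition}

In particular, a bootstrap that is consistent in Kolmogorov distance remains asymptotically valid after privatization, however fast $\eps$ tends to zero.

\section{Optimality of the Smoothed Rank}\label{sec:opt}

We compare the smoothed rank with three classes of private tests. In each case the competitor is only required to output a decision. The proofs are in Appendix~\ref{app:opt}. Write
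\[
\beps=2\log\frac{1+e^\eps}2,\qquad\text{so that}\qquad\eps\le\beps\le\eps+\eps^2/4 .
\]

\paragraph{Tests Based on the Same Statistics.}
Consider integer-valued statistics of sensitivity $1$. Any statistic takes this form after rounding to $\lfloor T/\Delta\rfloor$. An \emph{$\eps$-private rank test of level $\alpha$} is a test $\psi:\Z^{m+1}\to[0,1]$ that is $\eps$-DP for inputs at $\ell_\infty$-distance $1$ and has $\E\psi\le\alpha$ under every exchangeable law.

A law of $(T_0,\dots,T_m)$ is a \emph{monotone alternative} if, for each multiset of values, the probability of an arrangement is a nondecreasing function of its first entry. For an exact scheme, this holds whenever the law of $T_0$ given $C(D)$ has a nondecreasing likelihood ratio with respect to that of $T_1$.

\begin{theorem}[Uniformly most powerful up to a constant]\label{thm:ump}
Let $U$ be the output of Algorithm~\ref{alg:rank} with $\Delta=1$ and privacy parameter $9\beps/4$. For every $m$, every $\alpha\in(0,1)$, every $\eps$-private rank test $\psi$ of level $\alpha$, and every monotone alternative,
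\[
\Pr[U\le\alpha]\ge\E\psi .
\]
\end{theorem}

At equal budgets, the worst-case loss in the required gap is small. On the input $(2k,0,\dots,0)$, and for $\alpha,\beta\le1/2$, a rank test with power $1-\beta$ needs $2k\ge(2/\beps)\log(1/(4\alpha\beta))$. This follows from Lemma~\ref{lem:link}, because the input is at distance $k$ from a constant vector, on which $\psi\le\alpha$. As $m\to\infty$ and $\eps\to0$, Theorem~\ref{thm:main} matches this bound within a factor $9/8$.

\paragraph{Arbitrary Private Tests.}
A test with access to the raw data need not use resampling. The next two results show that this freedom gains at most a constant factor.

\begin{theorem}[Complete class]\label{thm:complete}
Fix a $\kappa$-stable scheme and $\alpha\in(0,1)$. Let $\psi$ be any $\eps$-DP test with $\E[\psi(\tD)\mid D]\le\alpha$ for all $D$. There is a statistic for which $U_\infty$, run with privacy parameter $9\kappa\beps/4$, satisfies $\Pr[U_\infty\le\alpha\mid D]\ge\psi(D)$ for every dataset $D$.
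\end{theorem}

\begin{theorem}[Optimal sample complexity]\label{thm:sample}
Fix the law of $X\mid Z$ and any class $\mathcal Q$ of alternatives. Suppose some $\eps$-DP test on $n$ i.i.d.\ rows rejects with probability at most $1/3$ under every null with this law of $X\mid Z$, and at least $2/3$ under every member of $\mathcal Q$. Then for each integer $B\ge1$ there is a statistic on $Bn$ rows for which the CRT with Algorithm~\ref{alg:rank} is $\eps$-DP, exact, and satisfies
\[
\sup_{Q\in\mathcal Q}\Pr_Q[U>\alpha]\le\frac{3e^{-B/18}}\alpha\qquad\text{for all }\alpha\ge\frac2{m+1}.
\]
\end{theorem}

Thus, at fixed error probabilities, an exact and conditionally valid p-value has the same private sample complexity as a decision with unconditional error control, up to a constant factor.

\section{Private p-Values from Any Private Statistic}\label{sec:bb}

We now let the statistic be the real output of an arbitrary $(\eps,\delta)$-DP algorithm $\cA$. The proofs are in Appendix~\ref{app:bb}.

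\paragraph{The Ideal p-Value.}
Let $A=\cA(D)$, and let $\xi$ be uniform on $(0,1)$. With unlimited resampling and random tie-breaking, one would report $p^\circ=u_D(A,\xi)$, where
\[
u_D(a,v)=\Pr[\cA(\tD)>a\mid D]+v\Pr[\cA(\tD)=a\mid D].
\]
This p-value is exact, but it uses the data a second time through $u_D$. Algorithm~\ref{alg:bb} estimates it with a multiplicative error whose law is known, and then calibrates against that law.

\begin{algorithm}[h]
\caption{Exact Calibration of a Private Statistic}\label{alg:bb}
\begin{algorithmic}[1]
\State \textbf{Input:} dataset $D$, algorithm $\cA$, tolerance $\eta\in(0,1/2]$, floor $\tau>0$.
\State Set $h\leftarrow\lceil\eta^{-2}\rceil$, $\Theta\leftarrow0$ and $A\leftarrow\cA(D)$. Draw $\xi$ uniformly from $(0,1)$.
\While{fewer than $h$ successes have been recorded}
\State Add an independent standard exponential variable to $\Theta$.
\State With probability $\tau/(1+\tau)$, record a success and go to the next iteration.
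\State Run $\cA$ on a fresh resample to get $A'$.
\State Record a success if $A'>A$, and with probability $\xi$ if $A'=A$.
\EndWhile
\State Set $W\leftarrow(1+\tau)he^{\eta\zeta}/\Theta$ and output $\tilde p=\Psi(W)$.
\end{algorithmic}
\end{algorithm}

Here $\Psi$ is the distribution function of $(\xi'+\tau)he^{\eta\zeta'}/E_h'$, where $\xi'$ is uniform on $(0,1)$, $E'_h\sim\mathrm{Gamma}(h,1)$, and the three variables are independent. It does not depend on the data. The number of iterations is not released.

\begin{theorem}[Exact calibration of a private statistic]\label{thm:bb}
Let the scheme be exact, and either $\kappa$-stable, or $\kappa$-stable on average with $\eps\le1/(2\kappa)$. Let $\cA$ be $(\eps,\delta)$-DP and $\tau\ge\delta/(e^\eps-1)$. Then Algorithm~\ref{alg:bb} is $((1+\kappa/\eta)\eps,\delta)$-DP and $\tilde p$ is an exact p-value. Conditionally on $(D,A,\xi)$, it reruns $\cA$ an expected $h/(p^\circ+\tau)$ times, and for every $\beta\in(0,1)$, with probability at least $1-\beta$,
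\[
\tilde p\le(4/\beta)^{2\eta}\,(p^\circ+\tau).
\]
\end{theorem}

For the CRT, $\eta=1/2$ gives $(3\eps,\delta)$-DP, with a p-value at most a constant multiple of $p^\circ+\tau$ for fixed $\beta$.

\paragraph{The Trade-off is Optimal.}
Let $\delta=0$, $\kappa=1$ and $\tau=\rho/4$, and choose $\eta$ so that $(4/\beta)^{2\eta}=1+\rho$. For $\rho,\beta\le1/2$, Theorem~\ref{thm:bb} gives
\begin{equation}\label{eq:dom}
\Pr[\tilde p\le\tfrac12+\rho\mid D]\ge\Pr[p^\circ\le\tfrac12\mid D]-\beta\qquad\text{for every }D,
\end{equation}
with privacy parameter $O(\eps\rho^{-1}\log(1/\beta))$. This cannot be improved, even with full knowledge of $\cA$.

\begin{theorem}[Lower bound]\label{thm:bblower}
Let $0<\beta\le\rho\le1/64$ and $0<\eps\le\rho$. There are a model-X problem and an $\eps$-DP statistic $\cA$ such that every valid $\eps'$-DP p-value $\tilde p$ satisfying~\eqref{eq:dom} has
\[
\eps'\ge\frac{\eps}{129\rho}\log\frac1{4\beta}.
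\]
\end{theorem}

So the ideal p-value of an $\eps$-DP statistic need not be $O(\eps)$-DP. By contrast, $U_\infty$ is the ideal p-value of the Laplace mechanism, and Theorem~\ref{thm:main} shows that it can be released unchanged.

\section{Concluding Remarks}

Calibration by resampling costs a constant factor in the privacy budget, whatever the number of resamples, and the resulting p-value can be exact. For model-X testing, this reduces the design of optimal private tests to the choice of a statistic of bounded sensitivity.

Our results have three limitations. Theorems~\ref{thm:complete} and~\ref{thm:sample} construct the statistic from a competing test and do not show how to find it efficiently. We do not know whether another exact p-value closes the gap between the constants $9/4$ and $2$. Finally, our private CPT assumes bounded odds ratios and exact sampling, so it does not cover the Markov chain sampler of~\cite{BWBS}.

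\appendix

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:pit}}

Divide $t_i$ and $S_i$ by $b$, so that the noise has scale $1$ and the displacements are at most $s=\Delta/b$. For $\theta\in[0,1]$, put
\[
V=S_1-S_0,\qquad S_\theta=S_0+\theta V,\qquad t_\theta=t_0+\theta(t_1-t_0),\qquad H_\theta(x)=\E\bG(x-S_\theta).
\]
Since $g$ is bounded and continuous and $V$ is bounded, $H$ is continuously differentiable in $(\theta,x)$, with
\[
\partial_xH_\theta(x)=-\E g(x-S_\theta)<0,\qquad\partial_\theta H_\theta(x)=\E[Vg(x-S_\theta)].
\]
Each $H_\theta$ is a decreasing bijection from $\R$ to $(0,1)$. Fix $u\in(0,1)$ and define $c(\theta)$ by $H_\theta(c(\theta))=u$. By a change of variables, the density of $H_\theta(t_\theta+\zeta)$ at $u$ is
\begin{equation}\label{eq:density}
\ell(\theta)=\frac{g(c(\theta)-t_\theta)}{\E g(c(\theta)-S_\theta)}.
\end{equation}
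We must show that $|\log\ell(1)-\log\ell(0)|\le9s/4$.

Let $\E_\theta$ denote expectation after reweighting by $g(c(\theta)-S_\theta)$ and normalizing. By the implicit function theorem, $c$ is continuously differentiable and
\[
c'(\theta)=\E_\theta V=:\bar v\in[-s,s].
\]
Since $\log g$ is $1$-Lipschitz, the logarithm of the numerator of~\eqref{eq:density} is Lipschitz in $\theta$, with derivative at most $s+|\bar v|$ in absolute value almost everywhere.

Now consider the denominator. For each value of $(S_0,V)$, the function $\theta\mapsto g(c(\theta)-S_\theta)$ is $s$-Lipschitz. Its derivative is almost everywhere at most $|V-\bar v|\,g(c(\theta)-S_\theta)$ in absolute value. By Fubini's theorem, the logarithm of the denominator is absolutely continuous, with derivative at most $\E_\theta|V-\bar v|$ in absolute value. On $[-s,s]$, the convex function $v\mapsto|v-\bar v|$ lies below its chord $v\mapsto s-\bar vv/s$. Therefore $\E_\theta|V-\bar v|\le s-\bar v^2/s$.

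Combining the two bounds gives, almost everywhere,
\[
|(\log\ell)'(\theta)|\le2s+|\bar v|-\frac{\bar v^2}s\le\frac{9s}4 .
\]
Integrating over $[0,1]$ proves the bound.

For sharpness, let $S_0$ equal $-1$ with probability $3/4$ and $1$ otherwise. Take $V=sS_0$, $t_0=-1$, $t_1=-1+s$ and $u=H_0(0)$. At $\theta=0$ we have $\bar v=-s/2$. The logarithmic derivatives of the numerator and denominator there are $3s/2$ and $-3s/4$. Since $\ell$ depends on $(\theta,s)$ only through $\theta s$, it follows that $\log\ell(1)-\log\ell(0)=9s/4+o(s)$ as $s\to0$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:mc}}

\paragraph{Privacy.}
Let $J$ be uniform on $\{0,\dots,m\}$. For neighbors $D_0,D_1$, apply Lemma~\ref{lem:pit} with $t_i=T_0(D_i)$ and $S_i=T_J(D_i)$. For $U_\infty$, let $S_i$ be the resampled statistic of $D_i$, using a common random seed.

\paragraph{Exactness.}
Condition on the multiset $\{T_0,\dots,T_m\}$. By exchangeability, $T_0$ is a uniformly chosen element of it. So $T_0+b\zeta$ has the continuous survival function
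\[
H(x)=\frac1{m+1}\sum_{j=0}^m\bG\Big(\frac{x-T_j}b\Big),
\]
and $U=H(T_0+b\zeta)$ is uniform. For an exact scheme, this argument applies conditionally on $C(D)$. For $U_\infty$, note that $T_0$ and $T_1$ have the same law given $C(D)$, and that this is also the law of $T_1$ given $D$. Thus $U_\infty$ is again the conditional survival function of $T_0+b\zeta$, evaluated at $T_0+b\zeta$.

\paragraph{Power.}
With probability $1-\beta$ we have $\zeta\ge\log(2\beta)$. On this event, each term of~\eqref{eq:U} with $T_j\le T_0-\gamma$ is at most $e^{-\zeta-\gamma/b}/2\le e^{-\gamma/b}/(4\beta)$. The other terms are at most $1$.

\paragraph{The Monte Carlo p-Value.}
Compute $U_\infty$ with $\zeta=\zeta_0$. Given $(D,\zeta_0)$, the events $\{T_j+b\zeta_j\ge T_0+b\zeta_0\}$, $j\ge1$, are independent and have probability $U_\infty$. Their number is therefore a $\mathrm{Binomial}(m,U_\infty)$ draw, which is a post-processing of $U_\infty$. If $U_\infty$ is uniform, this number is uniform on $\{0,\dots,m\}$, so $p_{\rm MC}$ is valid. For $b=2\Delta/\eps$, Lemma~\ref{lem:pit} gives the privacy parameter $9\eps/8$. \qed

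\subsection{Proof of Theorem~\ref{thm:acc}}

\paragraph{Item 1.}
Let $a=|\{j:T_j>T_0+\gamma\}|$ and $k=\lfloor\rho(m+1)\rfloor$. Work on the event $|\zeta|\le\log(1/\beta)$, which has probability $1-\beta$. On this event, $\bG(\zeta)\in[\beta/2,1-\beta/2]$. Each term of~\eqref{eq:U} with $|T_j-T_0|>\gamma$ differs from $\mathbf 1[T_j>T_0]$ by at most $e^{-\gamma/b}/(2\beta)=\beta/(2K)$. Hence
\[
(m+1)U=\bG(\zeta)+a+y+r,\qquad 0\le y\le N_\gamma,
\]
where
\[
|r|\le\frac{m\beta}{2K}<\frac\beta2\max\{1,\rho(m+1)\}\le k+\frac\beta2 .
\]
It follows that $-k<\bG(\zeta)+r<k+1$, and so $(m+1)\hat p\in[a+1-k,\ a+1+N_\gamma+k]$. Since $(m+1)p^*\in[a+1,\ a+1+N_\gamma]$, we get $(m+1)|\hat p-p^*|\le N_\gamma+k$, as required.

\paragraph{Item 2.}
We use a packing argument~\cite{HT}. Put $r=\lfloor\gamma/\Delta\rfloor+1$ and $l=\lfloor2\rho(m+1)\rfloor+1$. For each multiple $a$ of $l$ in $[0,m]$, consider the input with $T_0=0$, $T_j=r\Delta$ for $1\le j\le a$, and $T_j=-r\Delta$ for $j>a$. There are at least $(m+1)/l\ge K/3$ such inputs.

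Each of them has $N_\gamma=0$, so its output lies within $\rho$ of $(a+1)/(m+1)$ with probability at least $1/2$. These intervals are disjoint. Each input is $r$ steps of size $\Delta$ from the zero vector. By group privacy, the output on the zero vector lies in each interval with probability at least $e^{-r\eps}/2$. Thus $Ke^{-r\eps}\le6$, and the claim follows from $r\le\gamma/\Delta+1$. \qed

When the resamples are part of the dataset, as in~\cite{KKR}, these inputs already arise for the statistic $\Delta\sum_ix_i$ with $x_i\in\{-1,0,1\}$ and $n\ge r$.

\subsection{Proof of Theorem~\ref{thm:soft}}

\paragraph{Privacy.}
By Corollary~\ref{cor:mc}, it suffices to treat $U_\infty$. Rescale so that the noise has scale $1$ and the sensitivities are $s=\eps/(7\kappa)$. Put $r=\kappa s\le1/2$. We pass from $D$ to a neighbor $D'$ in two steps.

First replace $(T(D),S(D,\tD))$ by $(T(D'),S(D',\tD))$, keeping the law of $\tD$. By Lemma~\ref{lem:pit}, the log-density of the output changes by at most $9s/4$.

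Next replace $S_0=S(D',\tD)$ by $S_1=S(D',\tD')$. Put $H_i(x)=\E\bG(x-S_i)$ and $f_i(x)=\E g(x-S_i)$. Since $\log g$ is $1$-Lipschitz, both $|\bG(x-S_1)-\bG(x-S_0)|$ and $g(x-S_1)-g(x-S_0)$ are at most
\[
g(x-S_0)\,(e^{|S_1-S_0|}-1)\le g(x-S_0)\,(e^{s\,d(\tD,\tD')}-1).
\]
Definition~\ref{def:soft}, applied with $\varphi=g(x-S(D',\cdot))$, gives
\[
|H_1-H_0|\le rf_0,\qquad f_1\le(1+r)f_0 .
\]
Reversing the roles of the two resamples gives $f_0\le(1+r)f_1$.

Fix $u\in(0,1)$ and let $H_i(c_i)=u$. Since $\log f_0$ is $1$-Lipschitz,
\[
f_0(c_1)(1-e^{-|c_1-c_0|})\le|H_0(c_1)-H_0(c_0)|=|H_0(c_1)-H_1(c_1)|\le rf_0(c_1).
\]
Thus $|c_1-c_0|\le-\log(1-r)\le3r/2$. By~\eqref{eq:density}, the two output densities at $u$ are $g(c_i-T(D'))/f_i(c_i)$. Their logarithms differ by at most $2|c_1-c_0|+\log(1+r)\le4r$. The two steps together cost at most $(9/4+4\kappa)s\le\eps$.

\paragraph{Item 1.}
Let $D,D'$ differ in row $i$, and resample both with the same indices $I_1,\dots,I_n$. Then
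\[
e^{s\,d(\tD,\tD')}\le\prod_{k=1}^n\big(1+(e^s-1)\mathbf 1[I_k=i]\big).
\]
With the other indices fixed, the value of $\varphi$ at $I_k=i$ is at most $e^s$ times its average over $I_k$. Averaging over one index preserves this property for the others. Integrating out the indices in turn gives
\[
\E[\varphi(\tD)e^{s\,d(\tD,\tD')}]\le\Big(1+\frac{e^s(e^s-1)}n\Big)^n\E\varphi(\tD)\le e^{e^s(e^s-1)}\,\E\varphi(\tD).
\]
The function $s\mapsto e^{e^s(e^s-1)}-1$ is convex for $s\ge0$, vanishes at $0$, and is below $1/2$ at $s=1/4$. It is therefore at most $2s$ on $[0,1/4]$.

\paragraph{Item 2.}
A CPT resample is a perfect matching between the items $x_j$ and the items $(y_i,z_i)$. Its probability is proportional to the product of its edge weights $q(x_j\mid z_i)$. We use a recursive coupling, in the spirit of~\cite{GMP}.

Consider two such matching systems that are identical except that an item $v$ of the first is replaced by $v'$ in the second. We claim that a matching of the second can be generated from a matching of the first by changing at most $N$ edges. Here $N$ is geometric on $\{1,2,\dots\}$ with success probability $1/\Lambda$, and is independent of the first matching.

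We argue by induction on the size of the systems. Write $w(\cdot,\cdot)$ for the edge weights. Let $M_a$ be the total weight of the perfect matchings that remain after deleting $v$ and an item $a$ on the other side. The partners of $v$ and $v'$ have the laws
\[
\mu(a)\propto w(v,a)M_a,\qquad\mu'(a)\propto w(v',a)M_a .
\]
By the assumption on $q$, the ratio $\mu'/\mu$ varies by a factor of at most $\Lambda$. It is at least $1$ somewhere, so $\mu'\ge\mu/\Lambda$.

Let $a$ be the partner of $v$, and toss an independent coin with success probability $1/\Lambda$. On success, match $v'$ to $a$ and copy all other edges. On failure, match $v'$ to an independent draw $a'$ from the normalized measure $\mu'-\mu/\Lambda$. In total, the partner of $v'$ has law $\mu'$.

After a failure, delete $v,a$ from the first system and $v',a'$ from the second. The remaining systems differ in at most one item. Given $a$, $a'$ and the coin, the rest of the first matching has the weighted law of its remaining system, so the induction hypothesis applies. Each round changes at most one edge, and the process stops at the first success. This proves the claim.

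Changing a record changes one item on each side. Applying the claim twice gives $d(\tD,\tD')\le N_1+N_2$, where $N_1,N_2$ are independent geometric variables, independent of $\tD$. For $\Lambda s\le1/6$,
\[
\E e^{s(N_1+N_2)}=\big(1-\Lambda(1-e^{-s})\big)^{-2}\le(1-\Lambda s)^{-2}\le1+3\Lambda s .
\]
This gives Definition~\ref{def:soft} with $\kappa=3\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:robust}}

We have $U_\infty=1-\int F_D(T_0+b\zeta-bz)g(z)\,dz$. Define $U^*$ by the same formula with $F$ in place of $F_D$. It is the survival function of $T_0+b\zeta$ evaluated at $T_0+b\zeta$, so it is uniform. Item 1 follows from $\int g=1$ and $g\le1/2$.

For Item 2, fix $(\mathbf y,\mathbf z)$ and let $\phi(\mathbf x)$ be the rejection probability. If the $x_i$ are drawn from the model, then $\E\phi=\alpha$. Replace the model by the true law one coordinate at a time. After the other coordinates are integrated out, $\phi$ becomes a function of $x_i$ whose supremum is at most $e^\eps$ times its infimum, by privacy. The $i$th replacement raises the mean by at most $v_i$ times the range of this function. It therefore multiplies the mean by at most $1+(e^\eps-1)v_i$. \qed

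\section{Proofs of Section~\ref{sec:opt}}\label{app:opt}

We first convert a private test into a statistic of bounded sensitivity. This is a Laplace version of a transformation of Awan and Vadhan~\cite{AV}.

\begin{lemma}\label{lem:link}
If an $\eps$-DP test $\psi$ is not identically $0$ or $1$, then it takes values in $(0,1)$, and $G^{-1}(\psi)$ has sensitivity $\beps$.
\end{lemma}

\begin{proof}
The first claim follows from group privacy. Let $a'\le a$ be the values of $\psi$ on two neighbors, so that $a\le e^\eps a'$ and $1-a'\le e^\eps(1-a)$. We have $G^{-1}(a)=\log(2a)$ for $a\le1/2$, and $G^{-1}(a)=-\log(2-2a)$ for $a\ge1/2$. If $a$ and $a'$ lie on the same side of $1/2$, then $G^{-1}(a)-G^{-1}(a')\le\eps$.

Otherwise, let $x\le y\le1/2$ be the numbers $a'$ and $1-a$ in increasing order. The privacy inequalities give $e^\eps x+y\ge1$. Hence $y\ge(1+e^\eps)^{-1}$ and $xy\ge e^{-\eps}y(1-y)\ge(1+e^\eps)^{-2}$. Therefore $G^{-1}(a)-G^{-1}(a')=-\log(4xy)\le\beps$.
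\end{proof}

\subsection{Proof of Theorem~\ref{thm:ump}}

Averaging $\psi$ over permutations of its last $m$ arguments preserves its privacy, its level and its power. So assume that $\psi$ is symmetric in these arguments. We may also assume that it is not identically zero.

Condition on the multiset $\{s_0,\dots,s_m\}$ of values, and let $\psi_j$ be the value of $\psi$ when $s_j$ comes first. Applying the level condition to a uniformly random arrangement gives $\sum_j\psi_j\le(m+1)\alpha$. Exchanging $s_j$ and $s_k$ moves the input by $|s_j-s_k|$ in $\ell_\infty$. By Lemma~\ref{lem:link},
\[
|G^{-1}(\psi_j)-G^{-1}(\psi_k)|\le\beps\,|s_j-s_k| .
\]
Algorithm~\ref{alg:rank} runs with $b=1/\beps$. When $s_j$ comes first, it rejects with probability $\phi_j=G(\beps(s_j-c))$, where $c$ is determined by $\sum_j\phi_j=(m+1)\alpha$. Hence $G^{-1}(\phi_j)-G^{-1}(\psi_j)$ is nondecreasing in $s_j$. So $\phi_j-\psi_j$ changes sign at most once as $s_j$ increases, from negative to positive.

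We finish with the single-crossing argument of Karlin and Rubin~\cite{KaRu}. Under a monotone alternative, the conditional difference in power is $\sum_jw_j(\phi_j-\psi_j)$, where $w_j\ge0$ is nondecreasing in $s_j$. Let $w^*$ be the largest $w_j$ with $\phi_j<\psi_j$, or $0$ if there is none. Then $(w_j-w^*)(\phi_j-\psi_j)\ge0$ for all $j$, and
\[
\sum_jw_j(\phi_j-\psi_j)\ge w^*\sum_j(\phi_j-\psi_j)\ge0 .
\]
Averaging over the multiset proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}

We may assume that $\psi$ is not identically zero. Take $T=G^{-1}(\psi)$. By Lemma~\ref{lem:link}, the observed and resampled statistics have sensitivity $\Delta=\kappa\beps$, so the stated privacy parameter gives $b=1$. The event $U_\infty\le\alpha$ is the event $T(D)+\zeta\ge c$, where $c$ solves $\E[G(T(\tD)-c)\mid D]=\alpha$. The left side is strictly decreasing in $c$, and at $c=0$ it equals $\E[\psi(\tD)\mid D]\le\alpha$. Thus $c\le0$, and the rejection probability is $G(T(D)-c)\ge\psi(D)$. \qed

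\subsection{Proof of Theorem~\ref{thm:sample}}

Let $\psi$ be the given test, and let $v$ be the absolute difference of its values on two neighbors. Adding the privacy inequalities for rejection and acceptance gives $1+v\le e^\eps(1-v)$. Thus $v\le\tanh(\eps/2)\le\eps/2$. Split the data into blocks $D_1,\dots,D_B$ of $n$ rows and put $T=\sum_k\psi(D_k)$. We may take $\Delta=\eps/2$, which gives $b=9/8$. Privacy and exactness follow from Theorem~\ref{thm:main}.

Under $Q\in\mathcal Q$, the rows of a CRT resample are i.i.d.\ from a null distribution. So $T_1-T_0$ is a sum of $B$ independent variables in $[-1,1]$, each with mean at most $-1/3$. Hoeffding's lemma gives $\E e^{(T_1-T_0)/3}\le e^{-B/18}$. Let $U_+$ be the contribution of the terms $j\ge1$ to~\eqref{eq:U}. Then
\[
\E U_+\le\Pr[T_1+b\zeta'\ge T_0+b\zeta]\le e^{-B/18}(1-b^2/9)^{-2}\le\tfrac32e^{-B/18}.
\]
Since $U\le U_++\alpha/2$, Markov's inequality gives $\Pr[U>\alpha]\le2\E U_+/\alpha\le3e^{-B/18}/\alpha$. \qed

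\section{Proofs of Section~\ref{sec:bb}}\label{app:bb}

\subsection{Proof of Theorem~\ref{thm:bb}}

Condition on $(D,A,\xi)$. The iterations are independent, and each succeeds with probability $a=(p^\circ+\tau)/(1+\tau)$. On the clock $\Theta$, the successes form a Poisson process of rate $a$. Hence the final value of the clock is $E_h/a$ with $E_h\sim\mathrm{Gamma}(h,1)$, and
\begin{equation}\label{eq:W}
W=(p^\circ+\tau)\,\Xi,\qquad\Xi=he^{\eta\zeta}/E_h,
\end{equation}
where $\Xi$ is independent of $(D,A,\xi)$. The expected number of iterations is $h/a$. By Wald's identity, the expected number of reruns is $h/(a(1+\tau))=h/(p^\circ+\tau)$.

\paragraph{Exactness.}
Under the null and given $C(D)$, the variable $p^\circ$ is the randomized probability integral transform of $A$, so it is uniform. By~\eqref{eq:W}, $W$ then has the continuous distribution function $\Psi$, and $\Psi(W)$ is uniform.

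\paragraph{Privacy.}
The pair $(A,\xi)$ is $(\eps,\delta)$-DP. Fix its value. For any dataset $D_0$, let $\varphi(D_0)$ be $\tau$ plus the probability that a run of $\cA$ on $D_0$ produces a success. Since $\delta+\tau\le e^\eps\tau$, the function $\log\varphi$ has sensitivity $\eps$. Moreover, $u_D(A,\xi)+\tau=\E\varphi(\tD)$. Under either stability assumption, neighbors satisfy
\[
\E\varphi(\tD')\le\E\big[\varphi(\tD)e^{\eps\,d(\tD,\tD')}\big]\le e^{\kappa\eps}\,\E\varphi(\tD).
\]
So $\log(u_D(A,\xi)+\tau)$ has sensitivity $\kappa\eps$. By~\eqref{eq:W}, $\log W$ is distributed as this quantity plus $\eta\zeta$ plus an independent term whose law does not depend on the data. It is therefore $(\kappa\eps/\eta)$-DP for each fixed $(A,\xi)$. Composition and post-processing give the claim.

\paragraph{Accuracy.}
Let $\Xi'$ be an independent copy of $\Xi$. For $w>0$,
\[
\Psi(w)\le\Pr[\xi'\le w/\Xi']\le w\,\E[1/\Xi']=\frac w{1-\eta^2}.
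\]
Put $\theta=1/(2\eta)\ge1$, so that $h\ge4\theta^2$. Convexity of $\log\Gamma$ gives $\log\Gamma(h)-\log\Gamma(h-\theta)\ge\theta\log(h-\theta-1)$. Since $(\theta+1)/h\le1/(2\theta)$, Bernoulli's inequality yields
\[
\E(h/E_h)^\theta=\frac{h^\theta\,\Gamma(h-\theta)}{\Gamma(h)}\le\Big(1-\frac1{2\theta}\Big)^{-\theta}\le2 .
\]
We also have $\E e^{\theta\eta\zeta}=4/3$ and $(1-\eta^2)^\theta\ge1-\eta/2\ge3/4$. Therefore
\[
\E\Big[\Big(\frac{\tilde p}{p^\circ+\tau}\Big)^\theta\,\Big|\,D,A,\xi\Big]\le2\cdot\frac43\cdot\frac43<4 .
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bblower}}

\paragraph{The Statistic.}
Let $X$ be a fair bit, let $Y$ be binary, and let $Z$ be constant. Put $k=\lceil128\rho/\eps\rceil\le129\rho/\eps$. The sample size $n\ge k$ is chosen below. Define
\[
V=F_n\Big(\sum_ix_i+\frac2\eps\zeta\Big),\qquad w(\mathbf y)=\frac14+\min\Big\{\frac14,\ \frac{16\rho}k\sum_iy_i\Big\},
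\]
where $F_n$ is the distribution function of its argument when the $x_i$ are independent fair bits. The variable $V$ is $(\eps/2)$-DP, and it is uniform under resampling. Since $w\in[1/4,1/2]$ has sensitivity $\eps/8$, a coin with success probability $w(\mathbf y)$ is also $(\eps/2)$-DP.

Let $\cA$ output $-V$ if $V\le1/2$. Otherwise, let it output $1$ with probability $w(\mathbf y)$ and $-1$ with the remaining probability. By composition, $\cA$ is $\eps$-DP. When $V\le1/2$, its ideal p-value is $p^\circ=w(\mathbf y)/2+V$.

\paragraph{Two Nearby Datasets.}
Let $\mathbf y$ be all zeros, and let $\mathbf y'$ have exactly $k$ ones. Then $w(\mathbf y)=1/4$ and $w(\mathbf y')=1/4+16\rho$. Put $I=(3/8-8\rho,\,3/8]$. If $V\in I$, then $p^\circ\le1/2$ under $\mathbf y$ and $p^\circ>1/2$ under $\mathbf y'$. Define
\[
E=\{\mathbf x:\Pr[V\in I\mid\mathbf x]\ge1-\beta\}.
\]
For fixed $\eps$, the density of $F_n$ is uniformly $O(n^{-1/2})$, because the largest binomial probability is of this order. Thus $|V-F_n(\sum_ix_i)|=O(|\zeta|/\sqrt n)$ uniformly in $\mathbf x$. This has two consequences. First, $F_n(\sum_ix_i)$ is asymptotically uniform for fair bits. Second, for large $n$, the set $E$ contains every $\mathbf x$ for which $F_n(\sum_ix_i)$ is at distance at least $\rho/4$ from the complement of $I$. We can therefore fix $n$ so that $\Pr[\mathbf x\in E]\ge7\rho$.

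\paragraph{The Privacy Loss.}
Write $\phi(D)=\Pr[p^\circ\le1/2\mid D]$ and $\psi(D)=\Pr[\tilde p\le1/2+\rho\mid D]$. For $\mathbf x\in E$ we have $\phi(\mathbf x,\mathbf y)\ge1-\beta$ and $\phi(\mathbf x,\mathbf y')\le\beta$. By~\eqref{eq:dom}, it follows that $1-\psi(\mathbf x,\mathbf y)\le2\beta$ on $E$.

The function $\mathbf x\mapsto\psi(\mathbf x,\mathbf y')-\phi(\mathbf x,\mathbf y')+\beta$ is nonnegative, again by~\eqref{eq:dom}. Since $\tilde p$ is valid and $p^\circ$ is exact, its mean is at most $\rho+\beta\le2\rho$. It is therefore at most $2/7$ at some $\mathbf x\in E$, and at that point $\psi(\mathbf x,\mathbf y')\le2/7$. The datasets $(\mathbf x,\mathbf y)$ and $(\mathbf x,\mathbf y')$ are at distance $k$, so group privacy gives
\[
\tfrac12\le1-\psi(\mathbf x,\mathbf y')\le e^{k\eps'}\big(1-\psi(\mathbf x,\mathbf y)\big)\le2\beta e^{k\eps'} .
\]
Hence $\eps'\ge k^{-1}\log(1/(4\beta))$, which proves the theorem. \qed

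\end{document}
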